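# Pure adaptive search without mixing: approximate global optimization of hyperfinite interactions with linearly many comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Adaptive Search (PAS) needs only linearly many iterations in the dimension $d$, but each iteration calls for a uniform point in a level set. We show that for a class of multimodal problems a fixed number of ball walk steps per iteration can replace the uniform point. The objectives are an isotropic quadratic plus a smooth interaction term with bounded derivatives, given in unknown rotated coordinates. The interaction graph must be hyperfinite, as planar graphs and lattices are. For fixed $\varepsilon>0$, with probability tending to one as $d\to\infty$, the method comes within $\varepsilon d$ of the global minimum after $O(d)$ comparisons of function values. This order is optimal. The logarithm of the level set volume also falls at nearly the rate of ideal PAS. Both facts follow from a general theorem in which a defective logarithmic Sobolev inequality takes the place of a mixing bound. The constants depend on $\varepsilon$ and on the class, and are very large.

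**Key words:** Global optimization, Markov chain sampling, Entropy, Complexity.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{P}$$

where $f$ is smooth, grows quadratically, and may have exponentially many local minima. The algorithm may only compare values of $f$.

Pure Adaptive Search draws each iterate uniformly from the set of points better than the previous one. Patel, Smith and Zabinsky [14] and Zabinsky and Smith [22] bounded its iteration count linearly in $d$ for convex and Lipschitz problems. Reaume, Romeijn and Smith [16] proposed drawing the iterates with a Markov chain, run until it mixes. They obtained a polynomial bound for convex programs from the ball walk, and pointed to nonconvex samplers as a route to truly global problems.

That route is demanding. Recent nonconvex samplers require a Poincaré inequality for the region [21], whereas the level sets of a multimodal function need not even be connected. General bounds for Langevin methods involve a spectral gap that can be exponentially small in $d$ [15]. Guarantees for Improving Hit-and-Run [23] and for comparison methods with nearly linear dependence on $d$ [6, 19] assume convex level sets when they claim global optimality.

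In this paper we keep the algorithm of [16] and drop the requirement that the chain mix. Each iteration takes $m$ ball walk steps, with $m$ independent of $d$. We first prove that a Langevin diffusion whose energy changes slowly stays close to equilibrium, provided that a defective logarithmic Sobolev inequality holds. We then prove that PAS shadows such a diffusion. Together these give our general result, Theorem 4.1.

As an application, let $f$ be, up to an unknown rotation and a shift of length $O(\sqrt d)$, the sum of $\frac12|z|^2$ and an interaction term with bounded derivatives up to order three on a hyperfinite graph. For fixed $\varepsilon$ and large $d$, PAS then finds a point with error at most $\varepsilon d$ in $O(d)$ comparisons, with high probability (Theorem 5.3). To our knowledge, no such bound was known for any black-box method on this class. It contains the rotated Rastrigin function and lattice models with arbitrary bounded couplings. Approximation schemes that cut a graph into small pieces are classical [3, 9, 12], but they need the coordinates and the graph. PAS is given neither.

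Several ideas come from earlier work. Entropy production was used to study lattice dynamics without mixing by Holley [10] and by Guo, Papanicolaou and Varadhan [7], and to analyze slowly mixing algorithms by Liu et al. [13]. Diffusion limits of Metropolis chains with product targets appear in [11, 17]. The temperature formula in Lemma 2.3 is familiar in physics [18]. The update rule is also used in step counting hill climbing [5] and in nested sampling with one live point [20]. The difficulty particular to PAS is that it has no temperature parameter. Its effective temperature is set by its own trajectory, and we must show that this feedback does not freeze it in a local minimum.

## 2. Approximate and Exact Equilibrium

We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt d$. Relative entropy is $\mathrm{KL}(\mu\|\pi)$, and relative Fisher information is $I(\mu\|\pi)=\int|\nabla\ln(d\mu/d\pi)|^2d\mu$. Functional inequalities quoted without a reference can be found in [4].

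DEFINITION 2.1. *Let $M\ge1$. A function $f(x)=\frac12|x|^2+V(x)$ on $\mathbb R^d$ is* $M$-regular *if $V\in C^3$ and, everywhere,*

$$|\nabla V|\le M\sqrt d,\qquad \|\nabla^2V\|_{\rm op}\le M,\qquad |\nabla\Delta V|\le M\sqrt d .$$

We normalize so that $\min f=0$. A minimizer satisfies $x^*=-\nabla V(x^*)$, so $|x^*|\le M\sqrt d$. Since also $\|\nabla^2f\|_{\rm op}\le2M$,

$$|x|^2\le4f(x)+10M^2d,\qquad|\nabla f(x)|^2\le4Mf(x),\qquad f(x)\le M|x-x^*|^2. \tag{1}$$

Three statistics will describe a point:

$$u(x)=\frac{f(x)}d,\qquad a(x)=\frac{|\nabla f(x)|^2}d,\qquad b(x)=\frac{\Delta f(x)}d .$$

Put $\Theta=(u,a,b)$. Then $|b|\le2M$ and

$$|\Theta(x)-\Theta(x')|\le C_M(1+\|x\|+\|x'\|)\,\|x-x'\|. \tag{2}$$

Bars denote means under a probability measure $\mu$.

For $\beta>0$ let $\pi_\beta\propto e^{-\beta f}$ be the Gibbs measure, and put

$$\psi(\beta)=\frac1d\ln\int e^{-\beta f},\qquad U(\beta)=-\psi'(\beta)=\mathbb E_{\pi_\beta}u .$$

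The function $U$ decreases strictly from $\infty$ to $0$. Let $\beta_{\rm eq}$ be its inverse. The equilibrium entropy $H(u)=\min_\beta(\beta u+\psi(\beta))$ satisfies $H'=\beta_{\rm eq}$. If $\mu$ has differential entropy $d\,h(\mu)$, we define its *deficit* by

$$\kappa(\mu)=H(\bar u)-h(\mu)=\frac1d\min_\beta\mathrm{KL}(\mu\|\pi_\beta). \tag{3}$$

The minimum is attained at $\beta_{\rm eq}(\bar u)$.

LEMMA 2.2. *Let $f$ be $M$-regular.*

*(i) For all $\beta>0$, $\beta U(\beta)\le C_M(1+\ln(1+\beta))$.*

*(ii) For every $\beta_2$ there is $c=c(M,\beta_2)>0$ such that $-U'(\beta)\ge c/\beta^2$ for $\beta\le\beta_2$.*

*In particular, $\beta_{\rm eq}$ is Lipschitz on $[U(\beta_2),\infty)$, and $U(\beta_1)-U(\beta_2)$ is bounded away from zero for fixed $\beta_1<\beta_2$, uniformly in $f$ and $d$.*

*Proof.* Gaussians maximize entropy for a given second moment, so (1) gives $\beta U+\psi\le\frac12\ln(2\pi e(4U+10M^2))$. The last inequality in (1) gives $\psi\ge\frac12\ln(\pi/(\beta M))$. Hence

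$$2\beta U\le\ln\big(2eM(4\beta U+10M^2\beta)\big),$$

which implies (i).

For (ii), let $g=\beta\langle\nabla f,x\rangle-d$. Integration by parts under $\pi_\beta$ gives $\mathbb E[g\varphi]=\mathbb E\langle x,\nabla\varphi\rangle$. Taking $\varphi=1$, $f$ and $g$ in turn,

$$\mathbb Eg=0,\qquad\mathbb E[gf]=d/\beta,\qquad\mathbb Eg^2\le d+2M\beta\,\mathbb E|x|^2\le Cd,$$

where the last step uses (1) and (i). By Cauchy–Schwarz, $-U'=\operatorname{Var}(f)/d\ge1/(C\beta^2)$. □

The next lemma says that near equilibrium the ratio $\bar b/\bar a$ measures the inverse temperature.

LEMMA 2.3. *For every $\beta_2$ there are $c_1,C_1>0$, depending only on $M$ and $\beta_2$, with the following property. If $\beta=\beta_{\rm eq}(\bar u)\le\beta_2$ and $\kappa=\kappa(\mu)\le c_1$, then*

$$\beta\bar a\ge c_1,\qquad|\bar b/\bar a-\beta|\le C_1\beta\sqrt\kappa .$$

*Proof.* Let $w(x)$ be either $x$ or $\nabla f(x)$. By (1) and Lemma 2.2(i), $\beta\,\mathbb E_\mu|w|^2\le Cd$. For $|t|\le1/(4M)$ the map $x\mapsto x+tw(x)$ is a diffeomorphism. The image of $\mu$ under it has nonnegative relative entropy with respect to $\pi_\beta$, so

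$$\begin{aligned}0&\le\kappa d+\beta\,\mathbb E[f(x+tw)-f(x)]-\mathbb E\ln\det(\mathrm{Id}+t\nabla w)\\&\le\kappa d+t\,\mathbb E[\beta\langle\nabla f,w\rangle-\operatorname{div}w]+Ct^2d .\end{aligned}$$

Choosing $t=\pm\sqrt\kappa$, or letting $t\to0$ if $\kappa=0$, yields

$$\big|\mathbb E[\beta\langle\nabla f,w\rangle-\operatorname{div}w]\big|\le C\sqrt\kappa\,d .$$

For $w=x$ and small $\kappa$ this gives $\beta\,\mathbb E\langle\nabla f,x\rangle\ge d/2$. Thus $\frac14\le(\beta\bar a)(\beta\,\mathbb E\|x\|^2)\le C\beta\bar a$. For $w=\nabla f$ it gives $|\bar b-\beta\bar a|\le C\sqrt\kappa$, and we divide by $\bar a\ge c_1/\beta$. □

The following condition will replace rapid mixing.

DEFINITION 2.4. *Let $0<\beta^*\le\infty$. A class $\mathcal F$ of $M$-regular functions, in varying dimensions, is* trap-free below $\beta^*$ *if for every $\delta>0$ and every compact $J\subset(0,\beta^*)$ there is a constant $\Lambda$ such that*

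$$\mathrm{KL}(\mu\|\pi_\beta)\le\delta d+\Lambda\,I(\mu\|\pi_\beta) \tag{4}$$

*for all $f\in\mathcal F$, all $\beta\in J$ and all $\mu$.*

Without the term $\delta d$ this is a logarithmic Sobolev inequality. With it, the condition tolerates bottlenecks that take time $e^{o(d)}$ to cross.

A *schedule* is a function $\lambda:[0,T]\to[0,\lambda_{\max}]$ that is constant on each of finitely many intervals. It defines a diffusion

$$dZ^\lambda=-\lambda(t)\nabla f(Z^\lambda)\,dt+\sqrt2\,dW,\qquad Z^\lambda(0)\sim N(0,R^2\mathrm{Id}).$$

Let $\mu_t$ be the law of $Z^\lambda(t)$, with means $\bar\Theta^\lambda(t)=(\bar u,\bar a,\bar b)$ and deficit $\kappa(t)$.

LEMMA 2.5. *There is a constant $C=C(M,R,\lambda_{\max},T)$ such that the following hold for every schedule.*

*(i) We have $|\bar\Theta^\lambda|\le C$, $|\bar u'|\le C$ and $|\bar\Theta^\lambda(t)-\bar\Theta^\lambda(t')|\le C\sqrt{|t-t'|}$.*

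*(ii) Each coordinate of $\Theta(Z^\lambda(t))$ has variance at most $C/d$.*

*(iii) The deficit is absolutely continuous, and $\kappa(0)\le M^2/(2R^2)$. At almost every $t$ with $\hat\beta:=\bar b/\bar a>0$,*

$$\kappa'=\big(\beta_{\rm eq}(\bar u)-\hat\beta\big)\bar u'-\frac1dI(\mu_t\|\pi_{\hat\beta}). \tag{5}$$

*Proof.* Gronwall's inequality gives $\mathbb E\|Z^\lambda(t)\|^2\le C$ and $\mathbb E\|Z^\lambda(t)-Z^\lambda(t')\|^2\le C|t-t'|$. Itô's formula gives $\bar u'=\bar b-\lambda\bar a$. With (2), this proves (i).

On an interval where $\lambda$ is constant, the curvature bound $\lambda\nabla^2f\succeq-2M\lambda_{\max}\mathrm{Id}$ implies that the semigroup satisfies

$$|\nabla P_s\varphi|^2\le e^{4M\lambda_{\max}s}P_s|\nabla\varphi|^2,\qquad P_s\varphi^2-(P_s\varphi)^2\le2s\,e^{4M\lambda_{\max}s}P_s|\nabla\varphi|^2 .$$

Therefore $\mu_t$ satisfies a Poincaré inequality with constant $e^{4M\lambda_{\max}T}(R^2+2T)$. By (2), the coordinates of $\Theta$ have mean squared gradient at most $C/d$. This proves (ii).

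For $\mu_0=N(0,R^2\mathrm{Id})$, Gaussian concentration gives

$$\mathrm{KL}(\mu_0\|\pi_{1/R^2})=\ln\mathbb E\,e^{-(V-\mathbb EV)/R^2}\le M^2d/(2R^2).$$

Let $\mathcal J=d^{-1}\int|\nabla\ln\mu_t|^2d\mu_t$. By the entropy dissipation identity for Fokker–Planck equations with semiconvex potential [2, Chapter 11], $h(\mu_t)$ is absolutely continuous and $h'=\mathcal J-\lambda\bar b$. Integration by parts gives

$$\frac1dI(\mu_t\|\pi_{\hat\beta})=\mathcal J-2\hat\beta\bar b+\hat\beta^2\bar a=\mathcal J-\hat\beta\bar b .$$

Hence $h'=d^{-1}I(\mu_t\|\pi_{\hat\beta})+\hat\beta\bar u'$, and (5) follows from (3). □

The schedule does not appear explicitly in (5). This lets us control every schedule along which the energy changes slowly, however irregular the schedule is.

THEOREM 2.6. *Let $\mathcal F$ be trap-free below $\beta^*$, and let $\beta_2<\beta^*$. With $c_1,C_1$ from Lemma 2.3, let $\kappa_0\in(0,c_1]$ satisfy*

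$$C_1\sqrt{\kappa_0}\le\tfrac12,\qquad(1+C_1\sqrt{\kappa_0})\beta_2<\beta^*. \tag{6}$$

*Fix $R\ge M\sqrt{2/\kappa_0}$ and $u_1>0$. There is $r>0$ such that, for all $\lambda_{\max}$ and $T$, some $\eta_0>0$ has the following property. If $f\in\mathcal F$, and a schedule satisfies*

$$U(\beta_2)\le\bar u(t)\le u_1,\qquad|\bar u(t)-\bar u(t')|\le r|t-t'|+\eta_0$$

*for all $t,t'$ in an interval $[0,t^*]\subset[0,T]$, then $\kappa<\kappa_0$ on $[0,t^*]$.*

*Proof.* Let $\Lambda$ be the constant in (4) for $\delta=\kappa_0/4$ and

$$J=\big[c_1/(8Mu_1),\ (1+C_1\sqrt{\kappa_0})\beta_2\big].$$

Set $r=\kappa_0/(4\Lambda\beta_2)$.

We have $\kappa(0)\le\kappa_0/4$. Suppose that $\kappa$ first reaches $\kappa_0$ at a time $t_2\le t^*$, and let $t_1$ be the last earlier time at which $\kappa=\kappa_0/2$. On $[t_1,t_2]$, Lemma 2.3 and (1) give $\bar a\ge c_1/\beta_2$, $\bar b\ge c_1/2$ and $\hat\beta\in J$. By (3) and (4),

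$$\frac1dI(\mu_t\|\pi_{\hat\beta})\ge\frac{\kappa-\kappa_0/4}\Lambda\ge\beta_2r .$$

On the same interval, $\gamma=\beta_{\rm eq}(\bar u)-\hat\beta$ satisfies $|\gamma|\le\beta_2$. By Lemmas 2.2 and 2.5, it is Hölder continuous with exponent $1/2$ and a constant independent of $f$, $d$ and the schedule.

Cut $[t_1,t_2]$ into at most $T/\omega+1$ pieces of length at most $\omega$, and replace $\gamma$ on each piece by its initial value. Since $|\bar u'|\le C$,

$$\int_{t_1}^{t_2}\gamma\,\bar u'\,dt\le\beta_2r(t_2-t_1)+\beta_2\eta_0(T/\omega+1)+CT\sqrt\omega .$$

Integrating (5) now gives $\kappa_0/2\le\beta_2\eta_0(T/\omega+1)+CT\sqrt\omega$. This is false if we choose $\omega$, and then $\eta_0$, small enough. □

## 3. Pure Adaptive Search with Short Walks

The algorithm has parameters $R>0$, $\rho>0$ and an integer $m\ge1$.

**Short-walk PAS**

**Step 0.** Draw $X_0$ uniformly from the ball of radius $R\sqrt d$ about the origin, and put $k=0$.

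**Step 1.** Put $x=X_k$. Repeat $m$ times: draw $x'$ uniformly from the ball of radius $\rho$ about $x$, and replace $x$ by $x'$ if $f(x')<f(X_k)$.

**Step 2.** Put $X_{k+1}=x$, increase $k$ by one, and go to Step 1.

Write $Y_k=f(X_k)$ and $S(y)=\{x:f(x)<y\}$. Step 1 is the ball walk in $S(Y_k)$, and $Y_k$ is nonincreasing. Set

$$u_1=M(R+M)^2+1,\qquad\tau=\rho^2/(2d).$$

By (1), every point visited has $u\le u_1-1$.

In this section $M,R,\rho$ and two numbers $a_0,b_0>0$ are fixed. Asymptotic notation refers to $d\to\infty$ with all other parameters fixed. It is uniform over $M$-regular $f$ and over the states considered.

A proposal has the form $x+\rho\xi/\sqrt d$, with $\xi$ uniform in the ball of radius $\sqrt d$. Couple $\xi$ with a standard Gaussian vector $G$ having the same direction and an independent length. Then $\mathbb E|\xi-G|^4=O(1)$. By rotation invariance, $\mathbb E\langle\xi-G,e\rangle^2=O(1/d)$ for every unit vector $e$.

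LEMMA 3.1. *Let $u(x)\le u_1$ and $a(x)\ge a_0/2$. Put $D=f(x+\rho\xi/\sqrt d)-f(x)$ and $g=\langle G,\nabla f(x)\rangle/|\nabla f(x)|$. Then*

$$D=\rho\sqrt{a(x)}\,g+\tfrac12\rho^2b(x)+O_{L^2}(d^{-1/2}). \tag{7}$$

*There are constants $p>0$, $\lambda_{\max}$ and $C$ such that, for large $d$ and every $s\ge0$, the event $A=\{D<s\}$ satisfies:*

*(i) $\Pr(A)\ge p$;*

*(ii) $\rho d^{-1/2}\,\mathbb E[\xi\mid A]=-\tau\lambda\nabla f(x)+o(d^{-1/2})$ for some $\lambda\in[0,\lambda_{\max}]$;*

*(iii) the law of $\xi$ given $A$ is within Wasserstein distance $W_2\le C$ of $N(0,\mathrm{Id})$.*

*Proof.* The remainder

$$\mathcal R(z)=f(x+\rho z/\sqrt d)-f(x)-\rho\langle\nabla f(x),z\rangle/\sqrt d$$

has $|\nabla\mathcal R(z)|\le2M\rho^2|z|/d$. Hence $\mathcal R(\xi)-\mathcal R(G)=O_{L^2}(d^{-1/2})$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\mathcal R(G)=O(1/d)$. The bound on $\nabla\Delta V$ gives

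$$\mathbb E\mathcal R(G)=\tfrac12\int_0^{\rho^2/d}\mathbb E\,\Delta f(x+\sqrt t\,G)\,dt=\tfrac12\rho^2b(x)+O(d^{-1/2}).$$

Replacing $\xi$ by $G$ in the linear term costs $O_{L^2}(d^{-1/2})$. This proves (7).

Since $g$ has a bounded density, $A$ differs by probability $o(1)$ from the event $A^\circ=\{g<q\}$, where

$$q=\frac{s-\rho^2b(x)/2}{\rho\sqrt{a(x)}}\ge-\rho M\sqrt{2/a_0}.$$

This gives (i). For every unit vector $e$, Cauchy–Schwarz shows that $\mathbb E[\langle\xi,e\rangle1_A]-\mathbb E[\langle G,e\rangle1_{A^\circ}]=o(1)$. Moreover $\mathbb E[G\mid A^\circ]=-\theta\nabla f(x)/|\nabla f(x)|$, where $\theta=-\mathbb E[g\mid g<q]$ is positive and bounded. So (ii) holds with $\lambda=2\theta/(\rho\sqrt{a(x)})$.

The law of $G$ given $A$ has relative entropy at most $\ln(1/p)$ with respect to $N(0,\mathrm{Id})$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, together with $\mathbb E[|\xi-G|^2\mid A]\le C/p$, gives (iii). □

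LEMMA 3.2. *For every $\delta>0$ there is $m_0$ such that the following holds for each fixed $m\ge m_0$ and all large $d$. Given $X_k=x$ with $u(x)\le u_1-1$, $a(x)\ge a_0$ and $b(x)\ge b_0$, the improvement $Y_k-Y_{k+1}$ has second moment $O(1)$ and mean within a factor $1\pm\delta$ of $a(x)/b(x)$.*

*Proof.* Write $a=a(x)$, $b=b(x)$ and $\beta=b/a$. The pair $(a,b)$ lies in a fixed compact subset of $(0,\infty)^2$. The walk moves at most $m\rho$ during the iteration, so $\Theta$ changes by $O(d^{-1/2})$.

Let $s_n$ be the gap between $Y_k$ and the value of $f$ after $n$ steps. Then $s_0=0$, $s_m=Y_k-Y_{k+1}$, and

$$s_{n+1}=s_n-D_n1\{D_n<s_n\}.$$

By (7), the increments $D_n$ are within $O_{L^2}(d^{-1/2})$ of independent variables $\tilde D_n\sim N(\rho^2b/2,\rho^2a)$. Let $\tilde s_n$ be the chain driven by the $\tilde D_n$. These have a bounded density, so induction gives $s_n-\tilde s_n\to0$ in probability for $n\le m$. Both chains are bounded in $L^2$, so $\mathbb Es_m-\mathbb E\tilde s_m=o(1)$.

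The density $\varphi$ of $\tilde D_n$ satisfies $\varphi(z)=e^{\beta z}\varphi(-z)$. Thus $\tilde s$ is reversible with respect to the exponential law of mean $1/\beta$. For $\mathcal V(s)=e^{\beta s/2}$,

$$\mathbb E[\mathcal V(\tilde s_{n+1})\mid\tilde s_n=s]\le\mathcal V(s)\Big(e^{-\rho^2b^2/(8a)}+\Pr(\tilde D_n\ge s)\Big).$$

Also, for $s$ in a bounded set, the transition kernel dominates a positive multiple of Lebesgue measure on $[0,1]$. By Harris' theorem [8], these drift and minorization bounds imply geometric convergence in the $\mathcal V$-weighted total variation norm. The constants are uniform in $(a,b)$. Hence $\mathbb E\tilde s_m\to1/\beta$ uniformly as $m\to\infty$. □

We now couple the whole run with a diffusion. Fix $m$ and $C_0$. Let $\nu\le\lceil C_0d\rceil$ be a stopping time for the iterates such that $a(X_k)\ge a_0$ for $k<\nu$. Let $Z_0=X_0,Z_1,\dots,Z_{j^*}=X_\nu$ list the starting point and the proposals accepted in the first $\nu$ iterations. Put

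$$Z(t)=Z_{\lfloor t/\tau\rfloor},\qquad t^*=j^*\tau,\qquad T=m(C_0+1)\rho^2/2 .$$

Note that $t^*\le T$.

THEOREM 3.3. *For every $\eta>0$, with probability $1-o(1)$ there is a schedule $\lambda:[0,T]\to[0,\lambda_{\max}]$ such that*

$$|\Theta(Z(t))-\bar\Theta^\lambda(t)|\le\eta\qquad\text{for all }t\le t^*. \tag{8}$$

*Proof.* Lemma 3.1 applies to every step in the first $\nu$ iterations. By its part (iii), on an enlarged probability space we can attach a vector $\zeta$ to each accepted $\xi$ with two properties. Given the past and the fact of acceptance, $\zeta$ is standard Gaussian, and the conditional mean of $|\xi-\zeta|^2$ is bounded.

List these vectors in order, and continue the list with fresh Gaussians after the run stops. They are independent of each other and of the start. So there is a Brownian motion $W$ with

$$\sqrt2\,[W((j+1)\tau)-W(j\tau)]=\rho\zeta_j/\sqrt d .$$

The vectors $\xi-\zeta-\mathbb E[\xi\mid\text{past, acceptance}]$ are $O(d)$ martingale differences with bounded second moments. By Doob's inequality, their partial sums times $\rho/\sqrt d$ are bounded in probability. The remainders in Lemma 3.1(ii) add up to $o(\sqrt d)$. Finally, $X_0$ can be coupled with $RG_0$, for a standard Gaussian $G_0$, so that $\mathbb E|X_0-RG_0|^2=O(1)$. Therefore

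$$Z_j=RG_0+\sqrt2\,W(j\tau)-\tau\sum_{i<j}\lambda_i\nabla f(Z_i)+e_j, \tag{9}$$

where the $\lambda_i\in[0,\lambda_{\max}]$ are random and $\max_j\|e_j\|\to0$ in probability.

Divide $[0,T]$ into intervals of equal length $\omega\le1$, with left endpoints $t_i$. Let $\mathcal L$ be the set of schedules that are constant on these intervals and take values in $\omega\mathbb Z$. Its size does not depend on $d$. Drive every $Z^\lambda$, $\lambda\in\mathcal L$, by $G_0$ and $W$. With probability $1-o(1)$, the following hold together.

- Each $\Theta(Z^\lambda(t_i))$ is within $\sqrt\omega$ of $\bar\Theta^\lambda(t_i)$. This follows from Lemma 2.5(ii) and a union bound.
- On each interval, $\|W(t)-W(t_i)\|\le2\sqrt\omega$. Indeed, $\|W(t)-W(t_i)\|^2-(t-t_i)$ is a martingale of variance $O(1/d)$.
- We have $\max_j\|e_j\|\le\sqrt\omega$.

Below, $C$ does not depend on $\omega$ or $d$. By (1), $\|Z\|$ and $\|\nabla f(Z)\|$ are bounded. So (9) gives $\|Z(t)-Z(t_i)\|\le C\sqrt\omega$ on each interval, up to time $t^*$.

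Let $\lambda^0(t)=\lambda_{\lfloor t/\tau\rfloor}$ for $t<t^*$, and $\lambda^0(t)=0$ afterwards. Choose $\lambda\in\mathcal L$ by averaging $\lambda^0$ over each interval and rounding down. The integral of $\lambda^0-\lambda$ over an interval is at most $\omega^2$ in absolute value. Freezing $Z$ on each interval, we obtain

$$\Big\|\int_0^t(\lambda^0-\lambda)\nabla f(Z)\,ds\Big\|\le C\sqrt\omega\qquad(t\le t^*).$$

Subtracting the equation for $Z^\lambda$ from (9) gives

$$\|Z(t)-Z^\lambda(t)\|\le C\sqrt\omega+2M\lambda_{\max}\int_0^t\|Z-Z^\lambda\|\,ds .$$

By Gronwall's inequality the left side is at most $C\sqrt\omega$. Now (2) and Lemma 2.5(i) show that, for $t\le t^*$ in the $i$-th interval, consecutive members of the list

$$\Theta(Z(t)),\quad\Theta(Z(t_i)),\quad\Theta(Z^\lambda(t_i)),\quad\bar\Theta^\lambda(t_i),\quad\bar\Theta^\lambda(t)$$

differ by at most $C\sqrt\omega$. Take $\omega$ small. □

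## 4. Complexity of Pure Adaptive Search for Global Optimization

### 4.1. COMPARISONS AND VOLUMES

A *comparison oracle* takes two points and returns the sign of $f(x)-f(x')$. Each iteration of short-walk PAS calls it $m$ times. The run is unchanged if $f$ is composed with a strictly increasing function.

For ideal PAS on a function without plateaus,

$$\ln\frac{\operatorname{vol}S(Y_0)}{\operatorname{vol}S(Y_k)}$$

is a sum of $k$ independent standard exponential variables. This property underlies both its linear iteration bound and the volume estimates of nested sampling. We will show that short walks nearly preserve the resulting rate of one unit per iteration. We do not claim that the iterates are close to uniform in total variation.

### 4.2. COMPLEXITY OF PAS

THEOREM 4.1. *Let $\mathcal F$ be a class of $M$-regular functions, normalized by $\min f=0$, that is trap-free below $\beta^*$. Fix $\beta_1\in(0,\beta^*)$, $\rho>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $R$ there are constants $C_0$ and $m_0$ with the following property.*

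*Run short-walk PAS on $f\in\mathcal F$ with a fixed $m\ge m_0$, and let $N$ be the first $k$ with $Y_k\le d\,U(\beta_1)$. With probability tending to one as $d\to\infty$, uniformly in $f$, we have $N\le C_0d$ and*

$$\left|\ln\frac{\operatorname{vol}S(Y_0)}{\operatorname{vol}S(Y_k)}-k\right|\le\varepsilon(k+d)\qquad(0\le k\le N). \tag{10}$$

*Proof.* Fix $\beta_2\in(\beta_1,\beta^*)$ and put $\delta=\varepsilon/10$. Choose $\kappa_0\le\min(c_1,\delta)$ satisfying (6) and $C_1\sqrt{\kappa_0}\le\delta/2$. Let $R\ge M\sqrt{2/\kappa_0}$, define $u_1$ as in Section 3, and let $r$ be given by Theorem 2.6. Put

$$a_0=\frac{c_1}{2\beta_2},\qquad b_0=\frac{c_1}4,\qquad C_0=2\beta_1u_1+1,\qquad C_2=\frac{8Mu_1}{b_0}.$$

Take $m_0$ large enough for Lemma 3.2 and for $2C_2/(\rho^2pm_0)\le r$. This is possible because $r$, $p$ and $C_2$ do not depend on $m$. Fixing $m\ge m_0$ determines $T$, and hence the number $\eta_0$ of Theorem 2.6. A small constant $\eta$ is chosen last.

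Call $x$ *good* if

$$a(x)\ge a_0,\qquad b(x)\ge b_0,\qquad\left|\frac{a(x)\,\beta_{\rm eq}(u(x))}{b(x)}-1\right|\le2\delta .$$

Let $\nu$ be the first $k$ such that $X_k$ is not good, or $k=N$, or $k=\lceil C_0d\rceil$. If $N=0$ there is nothing to prove. Otherwise every point visited up to $X_\nu$ has $u\ge U(\beta_1)-o(1)$, because one iteration changes $u$ by $O(d^{-1/2})$. All statements below hold with probability $1-o(1)$.

*The rate of progress.* Lemmas 3.1(i) and 3.2 bound the conditional means of the number of acceptances and of the improvement. Doob's inequality then shows that, simultaneously for $k<k'\le\nu$,

$$Y_k-Y_{k'}\le C_2(k'-k)+o(d), \tag{11}$$

and that at least $pm(k'-k)-o(d)$ proposals are accepted between $X_k$ and $X_{k'}$.

Since $H'=\beta_{\rm eq}$ is Lipschitz on $[U(\beta_2),\infty)$,

$$d\,[H(Y_k/d)-H(Y_{k+1}/d)]=\beta_{\rm eq}(Y_k/d)(Y_k-Y_{k+1})+O\big((Y_k-Y_{k+1})^2/d\big).$$

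At a good iterate, the first term on the right has conditional mean within $4\delta$ of one. Another application of Doob's inequality gives

$$\big|d\,[H(Y_0/d)-H(Y_k/d)]-k\big|\le4\delta k+o(d)\qquad(k\le\nu). \tag{12}$$

The entropy difference in brackets is at most $\beta_1u_1+o(1)$. Hence $\nu<C_0d$.

*The last iterate is good.* By (11) and the count of acceptances, for $t,t'\le t^*$,

$$|u(Z(t))-u(Z(t'))|\le\frac{C_2\,|t-t'|}{\tau d\,pm}+o(1)\le r|t-t'|+o(1).$$

Let $\lambda$ be the schedule from Theorem 3.3. For small $\eta$, inequality (8) and Lemma 2.2 show that $\lambda$ satisfies the hypotheses of Theorem 2.6 on $[0,t^*]$. That theorem is a deterministic statement about all schedules and intervals, so it applies to this random pair. Thus $\kappa(t)<\kappa_0$ on $[0,t^*]$, and Lemma 2.3 gives

$$\bar a\ge2a_0,\qquad\bar b\ge2b_0,\qquad|\bar a\,\beta_{\rm eq}(\bar u)/\bar b-1|\le\delta$$

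there. By (8), for small $\eta$ the point $X_\nu=Z(t^*)$ is good. The only remaining reason for stopping is $\nu=N$. Hence $N\le C_0d$.

*The volumes.* For all $\beta$ we have $\operatorname{vol}S(y)\le e^{\beta y}\int e^{-\beta f}$. Therefore $\ln\operatorname{vol}S(y)\le d\,H(y/d)$.

For a lower bound, let $k\le N$ and choose $t\le t^*$ with $Z(t)=X_k$. Let $\mu_t$ be the law of the diffusion with schedule $\lambda$. Put $\beta=\beta_{\rm eq}(\bar u(t))$ and

$$\Omega=\{x:|u(x)-\bar u(t)|\le\eta,\ a(x)\ge a_0\}.$$

Lemma 2.5(ii) gives $\mu_t(\Omega)\ge\frac12$ for large $d$. The inequality

$$\mu_t(\Omega)\ln\frac1{\pi_\beta(\Omega)}\le\mathrm{KL}(\mu_t\|\pi_\beta)+\ln2$$

then gives $\pi_\beta(\Omega)\ge\frac14e^{-2\kappa_0d}$. Consequently

$$\operatorname{vol}\Omega\ge\tfrac14\exp\big(d\,[H(\bar u(t))-2\kappa_0-\beta_2\eta]\big).$$

Let $\theta=6\eta/a_0$, which is at most $1/(4M)$ for small $\eta$. The map $x\mapsto x-\theta\nabla f(x)$ is injective and has Jacobian at least $(1-2M\theta)^d$. On $\Omega$ it lowers $u$ by at least $3\eta$, so by (8) it sends $\Omega$ into $S(Y_k)$. For small $\eta$ and large $d$ we conclude that

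$$d\,H(Y_k/d)-3\delta d\le\ln\operatorname{vol}S(Y_k)\le d\,H(Y_k/d).$$

Together with (12), this proves (10). □

## 5. Complexity of Pure Adaptive Search for Hyperfinite Interactions

We now exhibit a large multimodal class that is trap-free at every temperature.

### 5.1. HYPERFINITE INTERACTIONS

The *interaction graph* of $V$ joins distinct coordinates $i$ and $j$ when $\partial_i\partial_jV$ is not identically zero. Given a function $B:(0,1)\to\mathbb N$, a graph on $d$ vertices is *$B$-hyperfinite* if, for each $\delta\in(0,1)$, deleting at most $\delta d$ vertices leaves components with at most $B(\delta)$ vertices each.

One function $B$ serves for all planar graphs [12]. For fixed $q$, one function serves for all finite subgraphs of $\mathbb Z^q$, as one sees by deleting a randomly shifted grid of coordinate hyperplanes.

DEFINITION 5.1. *The class $\mathcal H(M,B)$ consists of the functions $f(x)=F(Qx+c)$ where*

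- *$Q$ is orthogonal and $|c|\le M\sqrt d$;*
- *$F(z)=\frac12|z|^2+V(z)$ is $M$-regular, with $|\partial_iV|\le M$ for all $i$;*
- *the interaction graph of $V$ is $B$-hyperfinite.*

Every such $f$ is $2M$-regular. The derivative bounds hold when $V$ is a sum of terms with bounded derivatives of orders one to three, each term involves boundedly many variables, and each variable occurs in boundedly many terms. An example is

$$V(z)=\sum_i\alpha_i\cos(2\pi z_i+\phi_i)+\sum_{i\sim j}J_{ij}\cos(z_i-z_j)$$

on a cubic lattice, with arbitrary phases and arbitrary bounded coefficients. Up to scale, the Rastrigin function is a case with $J_{ij}=0$. It already has exponentially many local minima, some with error proportional to $d$.

THEOREM 5.2. *The class $\mathcal H(M,B)$ is trap-free below $\infty$. Specifically, for $\beta>0$ and $\delta\in(0,1)$,*

$$\mathrm{KL}(\mu\|\pi_\beta)\le3\beta M^2\delta d+\frac{2+\exp(4\beta M^2B(\delta)^{3/2})}\beta\,I(\mu\|\pi_\beta).$$

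*Proof.* The inequality is invariant under rigid motions, so take $f=F$. Write $\pi=\pi_\beta$ and $B=B(\delta)$, and assume that $I=I(\mu\|\pi)$ is finite. Let $\Sigma$ be the deleted set, of size $n\le\delta d$. The chain rule gives

$$\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu_\Sigma\|\pi_\Sigma)+\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid z_\Sigma)\,\|\,\pi(\cdot\mid z_\Sigma)\big). \tag{13}$$

Given $z_\Sigma$, the measure $\pi$ is a product over the remaining components. Each factor has density proportional to $\exp(-\beta|z|^2/2-\beta v(z))$ in dimension at most $B$, where $v$ is $M\sqrt B$-Lipschitz.

Smooth $v$ with a Gaussian kernel of standard deviation $2M\sqrt B$. The result has Hessian norm at most $1/2$ and differs from $v$ by at most $2M^2B^{3/2}$. By the Bakry–Émery criterion, the smoothed factor satisfies $\mathrm{KL}\le I/\beta$. By the Holley–Stroock perturbation principle, undoing the smoothing multiplies the constant by at most $\exp(4\beta M^2B^{3/2})$. The inequality passes to products with the same constant. So the last term of (13) is at most $\beta^{-1}\exp(4\beta M^2B^{3/2})\,I$.

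For the marginal, let $\gamma=N(0,\beta^{-1}\mathrm{Id})$ on $\mathbb R^\Sigma$. Then $\pi_\Sigma\propto e^{-\Phi}\gamma$ with $|\partial_i\Phi|\le\beta M$. Normalize so that $\mathbb E_\gamma\Phi=0$. Gaussian concentration gives $\ln\mathbb E_\gamma e^{\pm\Phi}\le\beta M^2n/2$. Using $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu_\Sigma\|\gamma)+\ln\mathbb E_\gamma e^\Phi$, we obtain

$$\mathrm{KL}(\mu_\Sigma\|\pi_\Sigma)=\mathrm{KL}(\mu_\Sigma\|\gamma)+\mathbb E_\mu\Phi+\ln\mathbb E_\gamma e^{-\Phi}\le2\,\mathrm{KL}(\mu_\Sigma\|\gamma)+\beta M^2n .$$

The Gaussian logarithmic Sobolev inequality and Jensen's inequality give

$$\mathrm{KL}(\mu_\Sigma\|\gamma)\le\frac1{2\beta}\,\mathbb E_\mu\big|\nabla_\Sigma\ln(\mu/\pi)-\beta\nabla_\Sigma V\big|^2\le\frac I\beta+\beta M^2n .$$

Substitution in (13) proves the inequality. For $\beta$ in a compact interval, the first term can be made an arbitrarily small multiple of $d$. □

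### 5.2. COMPLEXITY OF PAS

THEOREM 5.3. *Fix $M$, $B$, $\rho>0$ and $\varepsilon\in(0,1)$. There are constants $R$, $m$ and $C_0$, independent of $d$, such that short-walk PAS applied to any $f\in\mathcal H(M,B)$ satisfies*

$$f(X_{\lceil C_0d\rceil})\le\min f+\varepsilon d$$

*with probability tending to one as $d\to\infty$, uniformly in $f$. It uses $m\lceil C_0d\rceil$ comparisons. With probability tending to one, (10) also holds up to the first iterate with error at most $\varepsilon d$.*

*Proof.* By Lemma 2.2(i), some $\beta_1$ depending only on $M$ and $\varepsilon$ gives $U(\beta_1)\le\varepsilon$ throughout the class. Apply Theorems 4.1 and 5.2, and recall that $Y_k$ is nonincreasing. □

The order $d$ cannot be improved, and a restriction on the graph is needed.

PROPOSITION 5.4. *(i) Any randomized algorithm that achieves error $d/8$ with probability $1/2$ on every $f\in\mathcal H(M,B)$ needs at least $d/9-1$ comparisons in the worst case.*

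*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for some $M$ no randomized polynomial-time algorithm achieves error $d$ with probability $2/3$ when hyperfiniteness is replaced by maximum degree three.*

*Proof.* For (i), take $f(x)=\frac12|x-\sigma|^2$ with $\sigma$ uniform in $\{\pm1\}^d$. A point with error at most $d/8$ has the wrong sign in at most $d/4$ coordinates. By Hoeffding's inequality, a fixed point succeeds for at most a fraction $e^{-d/8}$ of the vectors $\sigma$. Once its random choices are fixed, an algorithm making $n$ comparisons has at most $3^n$ outputs. Hence $3^ne^{-d/8}\ge1/2$.

For (ii), take $V(z)=A\sum_{i\sim j}\sin z_i\sin z_j$ on a cubic graph. Let $E^*$ be the minimum of $\sum_{i\sim j}\sigma_i\sigma_j$ over sign vectors. Taking $z=\pi\sigma/2$ shows that $\min F\le AE^*+\pi^2d/8$. So a point with error at most $d$ has

$$\sum_{i\sim j}\sin z_i\sin z_j\le E^*+3d/A .$$

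By multilinearity, the numbers $\sin z_i$ can be rounded to signs without increasing this sum. For a large constant $A$, this contradicts the APX-hardness of maximum cut in cubic graphs [1]. □

## 6. Concluding Remarks

The reduction in [16] pays a mixing time in every iteration of PAS. For the problems treated here, a constant number of steps per iteration suffices to approximate the global minimum and to reproduce the volume reduction of the ideal algorithm. The linear iteration bound then becomes a linear bound on the total number of comparisons.

The result has limits. The error is $\varepsilon$ per variable, and the statement is asymptotic in $d$ for fixed $\varepsilon$. We have not made $m$ or the required dimension explicit, and the constant in Theorem 5.2 is already exponential in the inverse temperature and the component size. The proof also uses third derivatives and an isotropic quadratic confinement in place of explicit constraints. It remains open to treat nonsmooth interactions over a constrained region, and to determine how fast $\varepsilon$ may decrease with $d$.

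## References

1. Alimonti, P. and Kann, V. (2000), Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237: 123–134.
2. Ambrosio, L., Gigli, N. and Savaré, G. (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Birkhäuser.
3. Baker, B.S. (1994), Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41: 153–180.
4. Bakry, D., Gentil, I. and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*. Springer.
5. Bykov, Y. and Petrovic, S. (2016), A step counting hill climbing algorithm applied to university examination timetabling. *Journal of Scheduling* 19: 479–492.
6. Golovin, D., Karro, J., Kochanski, G., Lee, C., Song, X. and Zhang, Q. (2019), Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317.
7. Guo, M.Z., Papanicolaou, G.C. and Varadhan, S.R.S. (1988), Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics* 118: 31–59.
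8. Hairer, M. and Mattingly, J.C. (2011), Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, pages 109–117.
9. Hassidim, A., Kelner, J.A., Nguyen, H.N. and Onak, K. (2009), Local graph partitions for approximation and testing. In *Proceedings of FOCS 2009*, pages 22–31.
10. Holley, R. (1971), Free energy in a Markovian model of a lattice spin system. *Communications in Mathematical Physics* 23: 87–99.
11. Jourdain, B., Lelièvre, T. and Miasojedow, B. (2015), Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Annals of Applied Probability* 25: 2263–2300.
12. Lipton, R.J. and Tarjan, R.E. (1980), Applications of a planar separator theorem. *SIAM Journal on Computing* 9: 615–627.
13. Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D.X. (2024), Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In *Proceedings of FOCS 2024*.
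14. Patel, N.R., Smith, R.L. and Zabinsky, Z.B. (1988), Pure adaptive search in Monte Carlo optimization. *Mathematical Programming* 43: 317–328.
15. Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017), Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In *Proceedings of COLT 2017*.
16. Reaume, D.J., Romeijn, H.E. and Smith, R.L. (2001), Implementing pure adaptive search for global optimization using Markov chain sampling. *Journal of Global Optimization* 20: 33–47.
17. Roberts, G.O., Gelman, A. and Gilks, W.R. (1997), Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7: 110–120.
18. Rugh, H.H. (1997), Dynamical approach to temperature. *Physical Review Letters* 78: 772–774.
19. Scheinberg, K. and Xiong, Z. (2026), Function-free optimization via comparison oracles. arXiv:2604.26867.
20. Skilling, J. (2006), Nested sampling for general Bayesian computation. *Bayesian Analysis* 1: 833–859.
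21. Vempala, S.S. and Wibisono, A. (2026), The geometry of efficient nonconvex sampling. arXiv:2603.25622.
22. Zabinsky, Z.B. and Smith, R.L. (1992), Pure adaptive search in global optimization. *Mathematical Programming* 53: 323–338.
23. Zabinsky, Z.B., Smith, R.L., McDonald, J.F., Romeijn, H.E. and Kaufman, D.E. (1993), Improving Hit-and-Run for global optimization. *Journal of Global Optimization* 3: 171–192.
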